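# Writing on a Dirty Paper against a Jammer of Unknown Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an AWGN channel with an additive jammer and a white Gaussian state of variance $Q$. The encoder and the jammer know the state non-causally, and the encoder and the decoder share secret randomness. When the jammer's power is known, revealing the state to the decoder does not increase the capacity. Suppose instead that the power is only known to be at most $\Lambda_{\max}$, and that the jammer may spread its energy unevenly over time. We ask what fraction of the capacity, evaluated at the power actually used, a rateless code can guarantee. With the state at the decoder, the best fraction is $1$. Without it, the best fraction is always at least $1/2$, and for fixed signal and noise powers it equals
$$\frac12+\frac{\pi^2+o(1)}{2\log^2\Gamma}\qquad\text{as }\Gamma=\min\{Q,\Lambda_{\max}\}\to\infty .$$
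For the associated mutual information game, we also find the exact unavoidable loss of an optimal strategy when the jammer exceeds its nominal power by a limited amount. The attack causing this loss uses the state.

## I. Introduction

We study dirty paper coding against a jammer whose power is not known in advance. Costa [1] showed that Gaussian interference known to the transmitter does not reduce the capacity of an AWGN channel. Budkuley, Dey and Prabhakaran [2] added a jammer who also knows the interference, and analysed the resulting mutual information game. They found that the value of the game does not change if the decoder learns the state, and that the equilibrium jammer ignores the state. In [3] they showed that this value is the randomized coding capacity.

The two equilibria in [2] differ in one respect. If the decoder knows the state, the same Gaussian input is optimal at every jamming power. If it does not, Costa's inflation factor must be tuned to that power. Since a jammer does not announce its power, we ask how far the equality in [2] extends to a single code that serves all powers. Such a code is *rateless*: the receiver listens for longer when the jamming is stronger.

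Without a state, rateless codes achieve capacity on AWGN channels [4], and they have been developed for adversarial and individual channels [5], [6]. With a state and a known noise level, shared randomness extends Costa's theorem to arbitrary interference [7]. For an uncertain signal-to-noise ratio, the closest works known to us are [8] and [9], which evaluate and optimize Costa's scheme under fading. Converses for several receivers with different interference appear in [10]. We know of no published converse for rateless dirty paper coding against a jammer beyond the bound obtained by giving the state to the decoder.

In this paper we show that this bound is loose by a factor of exactly two in the worst case, which is the limit of a strong state and a wide range of jamming powers. We also find the leading correction to that limit. The converse covers all codes and uses Gaussian jamming with a time-varying variance. The matching code keeps changing its inflation factor at random, in secret from the jammer. We then return to the game of [2] and show that a jammer who exceeds its nominal power does benefit from knowing the state.

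Section II gives the model and Section III states the results. Section IV analyses rateless codes, Section V analyses the game, and Section VI concludes.

## II. System Model and Problem Description

### A. The Channel

The channel is
$$Y_i=X_i+S_i+J_i+Z_i,$$
where $X_i$ and $J_i$ are the inputs of the user and the jammer. The states $S_i\sim\mathcal N(0,Q)$ and the noises $Z_i\sim\mathcal N(0,\sigma^2)$ are all independent. The user's power $P>0$ and the variance $\sigma^2>0$ are fixed throughout. Logarithms are natural. Put
$$C(\Lambda)=\frac12\log\Big(1+\frac{P}{\sigma^2+\Lambda}\Big),\qquad u(t)=\frac{2}{\log(1+P/t)},$$
so that $1/C(\Lambda)=u(\sigma^2+\Lambda)$. Since $u(t)=\frac2P\int_0^1t^{\theta}(t+P)^{1-\theta}d\theta$, the function $u$ is increasing and concave, and
$$2t/P\le u(t)\le 2t/P+1.\tag{1}$$

### B. The Costa Game with a Known Jamming Power

In the game of [2], the user chooses the law of $(U,X^n)$ given $S^n$, with $\mathbb E\|X^n\|^2\le nP$ and $I(U;S^n)<\infty$. The jammer chooses the law of $J^n$ given $S^n$, with $\mathbb E\|J^n\|^2\le n\Lambda$. The two choices are conditionally independent given $S^n$. The utility is
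$$\tfrac1n\big[I(U;Y^n)-I(U;S^n)\big].$$
*Costa's strategy* takes $X^n\sim\mathcal N(0,PI)$ independent of $S^n$ and $U=X^n+\alpha S^n$, with $\alpha=P/(P+\sigma^2+\Lambda)$. Together with white Gaussian jamming it forms a saddle point, of value $C(\Lambda)$ [2].

### C. Rateless Codes for an Unknown Jamming Power

The message $M$ is uniform on a set of size $e^B$. The encoder and the decoder share randomness $\Theta$. The message, $\Theta$, the state and the noise are independent.

The encoder of a rateless code of length $L$ maps $(M,\Theta,S^L)$ to $X^L$, subject to
$$\sum_{i\le \ell}\mathbb EX_i^2\le \ell P\qquad(1\le \ell\le L).\tag{2}$$
The decoder knows $\Theta$, reads the output sequentially, and announces a message at a stopping time. There is no feedback. The jammer knows the code, and chooses $J^L$ from $(M,S^L)$ and its own randomness.

For $\eta>0$, the *deadline* for power $\Lambda$ is
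$$\ell(\Lambda)=\Big\lceil \frac{B}{\eta\, C(\Lambda)}\Big\rceil .$$
The code *fails at* $\Lambda$ if $\|J^{\ell(\Lambda)}\|^2\le \ell(\Lambda)\Lambda$ but the decoder has not announced the correct message by time $\ell(\Lambda)$.

**Definition 1 (Efficiency).** The efficiency $\eta$ is achievable if there are codes with $B\to\infty$ and $L=\ell(\Lambda_{\max})$ whose probability of failing at $\Lambda$ tends to zero, uniformly over $\Lambda\in[0,\Lambda_{\max}]$ and over jammers. The supremum of the achievable efficiencies is $\eta^*(Q,\Lambda_{\max})$.

## III. The Main Results

**Theorem 2.**

(a) For all $Q$ and $\Lambda_{\max}$, we have $\eta^*(Q,\Lambda_{\max})\ge1/2$. Every efficiency below $1/2$ is achieved by codes that work for every state sequence.

(b) For fixed $P$ and $\sigma^2$, as $\Gamma=\min\{Q,\Lambda_{\max}\}\to\infty$,
$$\eta^*(Q,\Lambda_{\max})=\frac12+\frac{\pi^2+o(1)}{2\log^2\Gamma}.$$
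The upper bound holds even if the jammer knows neither the message nor the state.

**Corollary 3.** If the decoder also knows the state, the best efficiency is $1$. Hence the supremum over $Q$ and $\Lambda_{\max}$ of the factor gained by giving the state to the decoder is exactly $2$.

The second theorem concerns the game of Section II-B at a finite state variance. Fix a nominal power $\Lambda\ge0$, let $N=\sigma^2+\Lambda$, and put
$$R(\Delta)=C(\Lambda)-\frac12\log\Big(1+\frac{P\Delta}{N(P+N)}\Big).$$

**Theorem 4.** Let $0<\Delta\le P+N$ and $\Delta<Q$.

(a) Take any sequence of user strategies whose utility against white Gaussian jamming of power $\Lambda$ tends to $C(\Lambda)$. Its utility is at most $R(\Delta)+o(1)$ against the jammer of power $\Lambda+\Delta$ that sends $-(\Delta/Q)S^n$ plus independent white Gaussian noise.

(b) Costa's strategy for power $\Lambda$ obtains at least $R(\Delta)$ against every jammer of power $\Lambda+\Delta$. If that jammer is independent of the state, it obtains at least
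$$R\Big(\Delta-\frac{\Delta^2}{Q+P+N+\Delta}\Big)>R(\Delta).$$

In this range of $\Delta$, therefore, no optimal strategy is more robust than Costa's. Note that $R(\Delta)$ does not depend on $Q$, and that $R(P+N)=0$.

## IV. Analysis of Rateless Codes

Throughout this section $D=\log\Gamma$. The limit $B\to\infty$ is always taken first.

### A. A Transport Inequality for All Prefixes

Let $\gamma_\ell=\mathcal N(0,QI_\ell)$. Given weights $w_i>0$, let $d(\mu,\nu)^2$ be the minimum of $\mathbb E\sum_i(V_i-V_i')^2/w_i$ over couplings of $V\sim\mu$ and $V'\sim\nu$. Let $\mathsf T_a$ be the Markov kernel
$$y_i\mapsto e^{-aw_i/(2Q)}y_i+\sqrt{Q(1-e^{-aw_i/Q})}\;G_i,$$
where the $G_i$ are independent standard Gaussians.

**Lemma 5** ([11]). If $\mu$ has a finite second moment and $a>0$, then
$$d(\mathsf T_a\mu,\gamma_\ell)^2+a\,\mathrm{KL}(\mathsf T_a\mu\,\|\,\gamma_\ell)\le d(\mu,\gamma_\ell)^2 .$$

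*Proof.* This is a case of the evolution variational inequality [11, Sec. 11.2]. Let $\gamma\propto e^{-\Phi}$ be a probability law with $\Phi$ convex. Let $\mu_t$ be the law at time $t$ of the diffusion with generator $\nabla^2-\nabla\Phi\cdot\nabla$, started with a finite second moment. For the quadratic Wasserstein distance $\mathsf W_2$, the integrated inequality gives
$$\mathsf W_2(\mu_t,\gamma)^2+2\int_0^t\mathrm{KL}(\mu_r\|\gamma)\,dr\le \mathsf W_2(\mu_0,\gamma)^2 .$$
The integrand is nonincreasing in $r$. Apply this in the coordinates $z_i=y_i/\sqrt{w_i}$, with $\Phi(z)=\sum_iw_iz_i^2/(2Q)$ and $t=a/2$. ∎

The next lemma makes receivers with different listening times draw on one energy budget.

**Lemma 6.** Let $\Xi$ be independent of $S^L$, and let $X^L$ have finite second moments and any joint law with $(\Xi,S^L)$. Let $w_i>0$ and $a_i\ge0$, and put $\tau_{i,\ell}=w_i(a_i+\dots+a_\ell)$. Let $J^{(\ell)}\in\mathbb R^\ell$ be independent of $(\Xi,S^L,X^L)$, with independent coordinates
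$$J^{(\ell)}_i\sim\mathcal N\big(0,\;Q(e^{\tau_{i,\ell}/Q}-1)\big).$$
Then, reading terms with $a_\ell=0$ as zero,
$$\sum_{\ell=1}^La_\ell\, I\big(\Xi;\,X^\ell+S^\ell+J^{(\ell)}\big)\le\sum_{i=1}^L\frac{\mathbb EX_i^2}{w_i}.\tag{3}$$

*Proof.* Define $V^{(\ell)}\in\mathbb R^\ell$ recursively by applying $\mathsf T_{a_\ell}$, with fresh noise, to $(V^{(\ell-1)},X_\ell+S_\ell)$. Multiplying its $i$th coordinate by $e^{\tau_{i,\ell}/(2Q)}$ gives a vector having the same joint law with $\Xi$ as $X^\ell+S^\ell+J^{(\ell)}$. Put
$$U_\ell=(\Xi,S_{\ell+1}^L),\qquad \Psi_\ell=\mathbb E\,d\big(P_{V^{(\ell)}|U_\ell},\gamma_\ell\big)^2,\qquad\Psi_0=0 .$$

Given $(U_{\ell-1},V^{(\ell-1)})$, draw $S'\in\mathbb R^{\ell-1}$ from the optimal coupling in the definition of $\Psi_{\ell-1}$. These couplings can be chosen measurably [12, Cor. 5.22]. Then $S'\sim\gamma_{\ell-1}$ is independent of $U_{\ell-1}=(U_\ell,S_\ell)$. Also, $S_\ell$ is independent of $U_\ell$. So $(S',S_\ell)$ has law $\gamma_\ell$ given $U_\ell$.

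Coupling $(S',S_\ell)$ with $(V^{(\ell-1)},X_\ell+S_\ell)$ has average cost $\Psi_{\ell-1}+\mathbb EX_\ell^2/w_\ell$. Lemma 5, applied conditionally on $U_\ell$, now gives
$$\Psi_\ell+a_\ell\,\mathbb E\,\mathrm{KL}\big(P_{V^{(\ell)}|U_\ell}\,\|\,\gamma_\ell\big)\le\Psi_{\ell-1}+\mathbb EX_\ell^2/w_\ell .$$
The expected divergence is at least $I(U_\ell;V^{(\ell)})\ge I(\Xi;V^{(\ell)})$. Summing over $\ell$ proves (3). ∎

### B. The Converse

We will take $a_\ell$ proportional to $\ell/(w_1+\dots+w_\ell)$, the harmonic mean of $1/w_1,\dots,1/w_\ell$. The factor $2$ in Corollary 3 is thus the sharp constant in Knopp's inequality for harmonic means [13]. The correction in Theorem 2(b) parallels de Bruijn's correction to Carleman's inequality for finite sums [14]. We need only the following test function.

**Lemma 7.** For each $k>0$ there are $x_0\in(1,e^{\pi/(2k)})$ and a convex, increasing $C^1$ function $W$ on $[0,x_0]$, with $W(0)=0$ and $xW'\le3W$, such that as $k\to0$,
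$$\int_0^{x_0}\frac{dx}{W'(x)}=\frac{1+k^2+o(k^2)}2\int_{1/x_0}^{x_0}\frac{x\,dx}{W(x)} .$$

*Proof.* Write $\xi=\log x$ and $\varepsilon(\xi)=2k\tan(k\xi)$. Define $\xi_0=\log x_0\in(0,\pi/(2k))$ by $\varepsilon(\xi_0)=1$. Put $W(x)=x^2/\cos^2(k\xi)$ for $|\xi|\le\xi_0$, and let $W$ be linear on $[0,1/x_0]$.

For $|\xi|\le\xi_0$, the ratio $xW'/W=2+\varepsilon$ increases from $1$ to $3$. Hence $W$ is $C^1$. Both $W/x$ and $xW'/W$ are nondecreasing, so their product $W'$ is nondecreasing.

The integral on the right is
$$\int_{-\xi_0}^{\xi_0}\cos^2(k\xi)\,d\xi=\frac{\pi+o(1)}{2k}.$$
Since $\varepsilon$ is odd, the integral on the left is
$$\cos^2(k\xi_0)+\int_{-\xi_0}^{\xi_0}\frac{\cos^2(k\xi)}{2+\varepsilon}\,d\xi
=\frac{4k^2}{1+4k^2}+\frac12\int_{-\xi_0}^{\xi_0}\cos^2(k\xi)\,d\xi+\int_{-\xi_0}^{\xi_0}\frac{2k^2\sin^2(k\xi)}{4-\varepsilon^2}\,d\xi .$$
By dominated convergence in the variable $k\xi$, the last term is $(\pi/4+o(1))k$. The claim follows. ∎

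*Proof of the upper bound in Theorem 2(b).* Let $\eta$ be achievable and let $D$ be large. Take $W$ and $x_0$ from Lemma 7 with $k=\pi/(D-8\log D)$. Put
$$\zeta=\frac{P\eta}{2B},\qquad \ell_0=\frac{\sqrt\Gamma}{\zeta},\qquad \mathcal I=\mathbb Z\cap[\ell_0/x_0,\;\ell_0x_0].$$
For $\ell\in\mathcal I$ we have $D^4\le\zeta\ell\le\Gamma/D^4$. Define $\Lambda_\ell$ by $\ell\eta\, C(\Lambda_\ell)=B$. By (1),
$$\zeta\ell-P/2-\sigma^2\le\Lambda_\ell\le\zeta\ell.\tag{4}$$
So $\Lambda_\ell\in[0,\Lambda_{\max}]$, and its deadline is $\ell$.

For $i\le\ell_0x_0$, put $W_i=W(i/\ell_0)$ and $w_i=W_i-W_{i-1}$. Let
$$a_\ell=2(1-D^{-3})\,\zeta\ell/W_\ell\quad\text{for }\ell\in\mathcal I,$$
and let $a_\ell=0$ otherwise.

We check that the jammer $J^{(\ell)}$ of Lemma 6 stays within power $\Lambda_\ell$ with high probability. By convexity, $m/W_m$ is nonincreasing in $m$ and $iw_i/W_i\le3$. Hence, for $\ell\in\mathcal I$,
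$$\tau_{i,\ell}\le6\zeta\ell\le 6Q/D^4,\qquad\sum_{i\le\ell}\tau_{i,\ell}=\sum_{m\le\ell}a_mW_m\le(1-D^{-3})\,\zeta\ell(\ell+1).$$
Together with (4), this gives, for large $D$ and then large $B$,
$$\mathbb E\|J^{(\ell)}\|^2\le(1+6D^{-4})(1-D^{-3})\,\zeta\ell(\ell+1)\le(1-\tfrac12D^{-3})\,\ell\Lambda_\ell .$$
The variance of $\|J^{(\ell)}\|^2$ is $O(B)$, and $\ell$ is of order $B$. By Chebyshev's inequality, $\|J^{(\ell)}\|^2\le\ell\Lambda_\ell$ with probability $1-o(1)$, uniformly on $\mathcal I$.

Against this jammer, the decoder must therefore recover $M$ from $(\Theta,Y^\ell)$. Fano's inequality and data processing give
$$I\big(M,\Theta;\,X^\ell+S^\ell+J^{(\ell)}\big)\ge(1-o(1))B\qquad(\ell\in\mathcal I).$$
Apply Lemma 6 to the first $\lfloor\ell_0x_0\rfloor$ symbols, with $\Xi=(M,\Theta)$. By a Riemann sum, the left side of (3) is at least
$$(1-o(1))(1-D^{-3})\,P\eta\,\ell_0^2\int_{1/x_0}^{x_0}\frac{x\,dx}{W(x)}.$$
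The right side satisfies
$$\sum_i\frac{\mathbb EX_i^2}{w_i}\overset{(a)}\le P\sum_i\frac1{w_i}\overset{(b)}\le P\ell_0^2\int_0^{x_0}\frac{dx}{W'(x)} .$$
Step $(a)$ is summation by parts, using (2) and the fact that $1/w_i$ is nonincreasing. Step $(b)$ is the Cauchy–Schwarz inequality on each interval of length $1/\ell_0$.

Lemma 7 now gives $(1-D^{-3})\eta\le(1+k^2+o(k^2))/2$. Since $k\sim\pi/D$, this is the required bound. ∎

### C. A Random Inflation Factor

We index Costa codes by a *threshold* $s>0$, and put
$$\alpha_s=1-e^{-4/s},\qquad f_s(v)=\frac{4(s-v)^+}{s^2}.$$
Note that $f_s(v)\le1/v$. The next lemma bounds the rate of such a code at any noise variance $t$.

**Lemma 8.** For all $s,t>0$,
$$-\frac12\log\Big((1-\alpha_s)^2+\alpha_s^2\,\frac tP\Big)\ge\frac{4(s-u(t))}{s^2}.$$

*Proof.* Let $z=2/u(t)$ and $\theta=1-2u(t)/s$. Then $t/P=1/(e^z-1)$ and $1-\alpha_s=e^{-(1-\theta)z}$. Hence
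$$(1-\alpha_s)^2+\alpha_s^2\,\frac tP=e^{-z}\Big[1+\frac{(e^{\theta z}-1)^2}{e^z-1}\Big].$$
The Cauchy–Schwarz inequality, applied to the power series, gives $(e^{\theta z}-1)^2\le(e^z-1)(e^{\theta^2z}-1)$. So the expression above is at most $e^{-(1-\theta^2)z}$. Finally, $(1-\theta^2)z/2=4(s-u(t))/s^2$. ∎

Measure time by $x=i/B$. A *schedule* assigns to each $x>0$ a law $\pi_x$ for the threshold. Write $F_x(v)=\int f_s(v)\,\pi_x(ds)$. We now build schedules for which the accumulated rate can be bounded however the jammer distributes its effort.

**Lemma 9.** Let $p>0$ be a smooth function of $\xi=\log x$ that equals $2$ outside a compact set. Put
$$q=p-1+\frac1p\frac{dp}{d\xi},\qquad\lambda(x)=\frac{p^3}{4qx^2},\qquad H(\bar x)=\int_0^{\bar x}\frac{4q}{p^2}\,x\,dx .$$
Suppose that $q>0$ and that $\lambda$ is decreasing. Then there is a schedule such that, for every $\bar x>0$ and every integrable $v\ge0$,
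$$\int_0^{\bar x}F_x(v(x))\,dx\ge1+\lambda(\bar x)\Big(H(\bar x)-\int_0^{\bar x}v(x)\,dx\Big).\tag{5}$$

*Proof.* Define
$$W(x)=\exp\int_0^{\log x}p\,d\xi,\qquad w=W'=\frac{pW}x .$$
Then $W(0+)=0$ and $xw'/w=q$. Let $A$ be a primitive of $4qx/(p^2W)$. Direct differentiation gives
$$\lambda A'=-(1/W)',\qquad A'/W=-2(1/w^2)',\qquad WA'=H'.$$

Let $\mu(dy)=-\lambda'(y)\,dy$. The functions $\lambda$, $1/W$ and $1/w$ vanish at infinity. So $\mu((x,\infty))=\lambda(x)$, and Tonelli's theorem gives
$$\int_x^\infty(A(y)-A(x))\,\mu(dy)=\int_x^\infty\lambda A'=\frac1{W(x)},$$
$$\int_x^\infty(A(y)-A(x))^2\mu(dy)=2\int_x^\infty\frac{A'}W=\frac4{w(x)^2}.$$

Put $s(x,y)=w(x)(A(y)-A(x))$. By the last identity, $\frac14s(x,y)^2\mu(dy)$ is a probability law on $y>x$. Let $\pi_x$ be the resulting law of $s(x,y)$. For $x\le\bar x$,
$$F_x(v)=\int_x^\infty(s(x,y)-v)^+\mu(dy)\ge\int_{\bar x}^\infty(s(x,y)-v)\,\mu(dy).$$
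Moreover,
$$\int_0^{\bar x}s(x,y)\,dx=W(\bar x)\big(A(y)-A(\bar x)\big)+H(\bar x).$$
Integrating the bound on $F_x(v(x))$ over $x\in(0,\bar x)$ gives (5). ∎

For $p\equiv2$ we have $\lambda=2/x^2$ and $H=x^2/2$. In this case the threshold at time $x$ is $x$ times a random variable with density $g^2e^{-g}/2$ on $g>0$.

### D. The Code

Each block uses the dithered lattice precoder of Erez, Shamai and Zamir [7]. Fix a small $\delta>0$. Optimal lattice quantizers have white quantization noise, and their normalized second moments tend to $1/(2\pi e)$ [15]. So for every large $n$ there is a lattice $\mathcal L\subset\mathbb R^n$ whose Voronoi cell $\mathcal V$ has two properties:

- The uniform law on $\mathcal V$ has mean zero and covariance $PI$.
- The volume of $\mathcal V$ is at least that of a ball of radius $\rho$, where $\rho^2=nPe^{-2\delta}$.

The dimension $n$ stays fixed as $B\to\infty$.

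*Shared randomness.* Block $b$ occupies the time interval $((b-1)n/B,\,bn/B]$. Draw $x$ uniformly from this interval, and then draw $s_b$ from $\pi_x$. For each message $m$, draw a dither $\mathbf U_{m,b}$ uniformly from $\mathcal V$. The dithers and the thresholds are all independent.

*Encoder.* Fix $x_*\in[0,\infty]$. A block that starts before time $x_*$ is *precoded*, and carries
$$\mathbf X_b=[\mathbf U_{M,b}-\alpha_{s_b}\mathbf S_b]\bmod\mathcal L .$$
A later block is *plain*, and carries $\mathbf X_b=\mathbf U_{M,b}$. An incomplete final block carries zeros. In a complete block, $\mathbf X_b$ is uniform on $\mathcal V$ given $(M,S^L,J^L,s_b)$. Hence (2) holds.

*Decoder.* Let $d_0=P\sigma^2/(P+\sigma^2)$. The score of message $m$ in block $b$ at threshold $s$ is
$$T=\frac n2\log^+\frac{\rho^2}{\|\mathbf E\|^2+n\delta d_0},\qquad\mathbf E=[\alpha_s\mathbf Y_b-\mathbf U_{m,b}]\bmod\mathcal L .$$
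The *main total* of $m$ adds its scores over all completed blocks, using the thresholds $s_b$. For each $s$ in a fixed finite set $\mathcal G$, an *auxiliary total* adds its scores at threshold $s$ over the completed plain blocks. Given a margin $\kappa>0$, the decoder announces the first message for which some total reaches $(1+\kappa)B$.

Define the effective jamming $\tilde J$ to be $J$ on precoded blocks and $J+S$ on plain blocks. Put $t_b=\sigma^2+\|\tilde{\mathbf J}_b\|^2/n$. The *nominal value* of a total is $n\sum_b\mathbb Ef_s(u(t_b))$, where the sum is over its blocks and the expectation is over the threshold used.

**Claim 10.** Fix $\kappa>0$ and let $L=O(B)$. For small enough $\delta$ and then large enough $n$, the following hold with probability $1-o(1)$, uniformly over $\ell\le L$ and over fixed values of $(M,S^L,J^L)$.

(i) No total of a wrong message ever reaches $(1+\kappa)B$.

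(ii) At time $\ell$, each total of $M$ is at least its nominal value minus $\kappa B$.

*Proof.* (i) Condition on the output and the thresholds. For a wrong message and a given total, the vectors $\mathbf E$ are independent and uniform on $\mathcal V$. Comparing volumes gives $\Pr(T>y)\le e^{-y}$ for $y\ge0$, so $\mathbb Ee^{(1-1/n)T}\le n$. Totals never decrease, so the probability that (i) fails is at most
$$(1+|\mathcal G|)\exp\Big(B+\frac Ln\log n-\Big(1-\frac1n\Big)(1+\kappa)B\Big).$$
This tends to zero when $n$ is large enough.

(ii) For the true message,
$$\mathbf E=[\alpha_s(\tilde{\mathbf J}_b+\mathbf Z_b)-(1-\alpha_s)\mathbf X_b]\bmod\mathcal L .$$
Reduction modulo $\mathcal L$ does not increase the norm. Given $s$, we therefore have $\mathbb E\|\mathbf E\|^2\le n[(1-\alpha_s)^2P+\alpha_s^2t_b]$, and the bracket is at least $d_0$.

The score is convex and nonincreasing in $\|\mathbf E\|^2$. Jensen's inequality and Lemma 8 give
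$$\mathbb E[T\mid s]\ge n\big(f_s(u(t_b))-2\delta\big).$$
Choose $\delta$ so that $2\delta L\le\kappa B/2$. The scores in a total are independent and uniformly bounded, so Chebyshev's inequality proves (ii). ∎

It therefore suffices to show that, at each deadline, some total has nominal value at least $(1+2\kappa)B$.

Fix $\Lambda$, let $\ell=\ell(\Lambda)$ and $\bar x=\ell/B$, and suppose that $\|J^\ell\|^2\le\ell\Lambda$. By the definition of the deadline, $u(\sigma^2+\Lambda)\le\eta\bar x$. Let $v(x)=u(t_b)$ on block $b$. On a block cut by the deadline, compute $t_b$ from the average power up to the deadline. Concavity of $u$ gives
$$\int_0^{\bar x}v(x)\,dx\le\bar x\,u\big(\sigma^2+\|\tilde J^\ell\|^2/\ell\big).\tag{6}$$
If no plain block has started, this is at most $\eta\bar x^2$. Since $F_x(v(x))\le C(0)$, the nominal value of the main total is at least
$$B\int_0^{\bar x}F_x(v(x))\,dx-nC(0).\tag{7}$$

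*Proof of Theorem 2(a).* Let $\eta<1/2$. Take $p\equiv2$, $x_*=\infty$ and $\mathcal G=\emptyset$. By (5) and (6), the integral in (7) is at least $1+(1-2\eta)$. Take $\kappa=(1-2\eta)/3$. The argument does not use the law of the state. ∎

*Proof of the lower bound in Theorem 2(b).* Fix $\theta_0\in(0,\pi/2)$ and a smooth, compactly supported $\chi$ with $\chi(\theta)=2\tan\theta$ for $|\theta|\le\theta_0$. Call $[-2\log D,\;D+9\log D]$ the *window*, and let $\xi_c$ be its midpoint. Put
$$k=\frac{2\theta_0}{D+11\log D},\qquad p(\xi)=2+k\,\chi\big(k(\xi-\xi_c)\big).$$
For large $D$, the hypotheses of Lemma 9 hold and $x^2\lambda(x)\ge1$. Indeed, $p=2+O(k)$, $q=1+O(k)$, and the derivative of $\log(p^3/q)$ in $\xi$ is $O(k^2)$. Further,
$$\frac{4q}{p^2}=1-\frac{(p-2)^2}{p^2}+\frac4{p^3}\frac{dp}{d\xi}=1+k^2\Big(\frac{\chi'}2-\frac{\chi^2}4\Big)+O(k^3).$$
This is $1+k^2+O(k^3)$ in the window and $1+O(k^2)$ everywhere.

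Choose
$$\eta=\frac{1+k^2}2-k^{5/2},\qquad x_*=D^8\Gamma,\qquad\kappa=\frac{k^3}3 .$$
Let $\mathcal G$ consist of the powers of two from $1$ up to a fixed upper bound on $2L/B$.

We first bound the effective jamming. If $\Gamma=\Lambda_{\max}$, then $L/B=O(\Gamma)$ by (1), and there are no plain blocks. If $\Gamma=Q$ and $\bar x>x_*$, then (1) shows that $\Lambda$ is at least a constant times $D^8Q$. With probability $1-o(1)$ we have $\|S^\ell\|^2\le2\ell Q$, and then
$$\|\tilde J^\ell\|^2/\ell\le\big(\sqrt\Lambda+\sqrt{2Q}\big)^2=(1+O(D^{-4}))\Lambda .$$
Since $u$ is positive and concave, (6) gives, in all cases,
$$\int_0^{\bar x}v(x)\,dx\le(1+O(D^{-4}))\,\eta\bar x^2.\tag{8}$$

Suppose that $\bar x\le10x_*$. Since $\bar x\ge u(\sigma^2)$, the interval $[\log(k\bar x),\log\bar x]$ lies in the window. Hence $H(\bar x)\ge(1+k^2-O(k^3))\bar x^2/2$. By (5) and (8), the integral in (7) is at least
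$$1+k^{5/2}-O(k^3)\ge1+3\kappa .$$

Suppose instead that $\bar x>10x_*$. Choose $s\in\mathcal G\cap[\bar x,2\bar x]$. The completed plain blocks contain at least $0.9\ell-2n$ symbols, and the bound in (8) is at most $0.6\bar x^2$. So the auxiliary total for $s$ has nominal value at least
$$B\,\frac{4(0.9\,\bar xs-0.6\,\bar x^2)}{s^2}-O(n)\ge1.2B-O(n).$$

Thus $\eta$ is achievable, and $\liminf D^2(\eta^*-\frac12)\ge2\theta_0^2$. Letting $\theta_0\uparrow\pi/2$ completes the proof of Theorem 2. ∎

*Proof of Corollary 3.* The case $\Lambda=0$ shows that the efficiency is at most $1$. For $\eta<1$, make every block plain and let the decoder subtract the state, so that $\tilde J=J$. The auxiliary total at threshold $s$ then has nominal value at least $4B(\bar xs-\eta\bar x^2)/s^2-O(n)$. At $s=2\eta\bar x$ this is $B/\eta-O(n)$. Since $\bar x$ stays in a compact subset of $(0,\infty)$, a fine enough finite grid $\mathcal G$ achieves $\eta$. The second assertion follows from Theorem 2. ∎

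## V. Analysis of the Costa Game with Excess Jamming Power

We now prove Theorem 4. All vectors have length $n$, and $\mathbf Z_t$ denotes fresh $\mathcal N(0,tI)$ noise. Put $K=P+N$ and $\omega=1+K/Q$, so that
$$R(\Delta)=-\frac12\log\Big(\frac NK+\frac{P\Delta}{K^2}\Big).$$

We use three facts. The combination of the first and third follows an idea of Polyanskiy and Wu [16].

1. Talagrand's inequality [17] states that $\mathsf W_2(\mu,\gamma)^2\le2c\,\mathrm{KL}(\mu\|\gamma)$ for $\gamma=\mathcal N(0,cI)$.
2. Costa's concavity theorem [18] states that $t\mapsto\exp(\frac2nh(\mathbf A+\mathbf Z_t))$ is concave for any $\mathbf A$ with a finite second moment. The same holds for conditional entropy, because a geometric mean of positive concave functions is concave.
3. If $\mathbf A,\mathbf A'$ have finite second moments and $h(\mathbf A|U)$ is finite, then
$$h(\mathbf A|U)-h(\mathbf A'+\mathbf Z_\epsilon|U)\le\frac{\mathbb E\|\mathbf A-\mathbf A'\|^2}{2\epsilon}.\tag{9}$$

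To see (9), rewrite its left side as $h(\mathbf A|\mathbf A'+\mathbf Z_\epsilon,U)-h(\mathbf A'+\mathbf Z_\epsilon|\mathbf A,U)$. This is at most $h(\mathbf A-\mathbf A'-\mathbf Z_\epsilon)-h(\mathbf Z_\epsilon)$, and the Gaussian entropy bound gives (9).

Take a sequence of strategies as in Theorem 4(a). Let $\mathbf Y_0=\mathbf X+\mathbf S+\mathbf Z_N$ be the output under nominal jamming, and put $\mathbf G=\mathbf S-\mathbf Y_0/\omega$.

**Claim 11.** We have $h(\mathbf Y_0)-h(\mathbf S)=\frac n2\log\omega+o(n)$. Moreover, there is $\mathbf G'\sim\mathcal N(0,(K/\omega)I)$, independent of $(\mathbf Y_0,U)$, with $\mathbb E\|\mathbf G-\mathbf G'\|^2=o(n)$.

*Proof.* Let $P_n=\mathbb E\|\mathbf X\|^2/n$ and $r_n=\mathbb E\langle\mathbf X,\mathbf S\rangle/n$. As in [2], the utility is at most $\frac1nI(\mathbf X;\mathbf Y_0|\mathbf S)$, and
$$\frac1nI(\mathbf X;\mathbf Y_0|\mathbf S)\le\frac12\log\Big(1+\frac{P_n-r_n^2/Q}N\Big).$$
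Hence $P_n\to P$ and $r_n\to0$. It follows that $\mathbb E\|\mathbf Y_0\|^2/n\to\omega Q$ and $\mathbb E\|\mathbf G\|^2/n\to K/\omega$.

Now $n$ times the utility equals
$$\big[h(\mathbf Y_0)-h(\mathbf S)\big]+h(\mathbf G|\mathbf Y_0,U)-h(\mathbf Y_0|\mathbf S,U).$$
Up to $o(n)$, the three signed terms are at most $\frac n2\log\omega$, $\frac n2\log(2\pi eK/\omega)$ and $-\frac n2\log(2\pi eN)$. These bounds sum to $nC(\Lambda)$, so each is tight up to $o(n)$.

Tightness of the first bound is the first assertion. Tightness of the second shows that the expected divergence of $P_{\mathbf G|\mathbf Y_0,U}$ from $\mathcal N(0,(K/\omega)I)$ is $o(n)$. Talagrand's inequality, applied conditionally, gives $\mathbf G'$. ∎

*Proof of Theorem 4(a).* Define the concave function
$$g_n(t)=\exp\Big(\frac2n\big[h(\mathbf Y_0+\mathbf Z_t|U)-h(\mathbf S|U)\big]\Big).$$
Claim 11 and the assumed utility give $g_n(0)\to\omega N/K$.

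Apply (9) with $\mathbf A=\omega\mathbf S=\mathbf Y_0+\omega\mathbf G$ and $\mathbf A'=\mathbf Y_0+\omega\mathbf G'$. This gives $\liminf g_n(\omega K+\epsilon)\ge\omega^2$ for each $\epsilon>0$. Concavity, followed by $\epsilon\downarrow0$, yields
$$\liminf_n g_n(t)\ge\Big(1-\frac t{\omega K}\Big)\frac{\omega N}K+\frac{\omega t}K\qquad(0\le t\le\omega K).\tag{10}$$

Let $a=1-\Delta/(Q+K)$. The output under the attack is
$$\mathbf Y=\mathbf Y_0-\frac\Delta Q\mathbf S+\mathbf Z_{\Delta-\Delta^2/Q}=a\mathbf Y_0-\frac\Delta Q\mathbf G+\mathbf Z_{\Delta-\Delta^2/Q},$$
and $\mathbb E\|\mathbf Y\|^2/n\to a\omega Q$. If $\mathbf G$ is replaced by $\mathbf G'$, the last two terms become white Gaussian noise of variance $a\Delta$, independent of $(\mathbf Y_0,U)$.

Since $\Delta<Q$, we can reserve a small variance $a^2\epsilon$ of the last term for use in (9). This gives
$$h(\mathbf Y|U)\ge n\log a+h(\mathbf Y_0+\mathbf Z_{\Delta/a-\epsilon}|U)-o(n).$$
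The utility is therefore at most
$$-\frac12\log\Big(\frac a\omega\,g_n(\Delta/a-\epsilon)\Big)+o(1).$$

We have $a-\Delta/(\omega K)=1-\Delta/K\ge0$, so $\Delta/a\le\omega K$ and (10) applies. Letting $n\to\infty$ and then $\epsilon\downarrow0$, the argument of the logarithm is at least
$$\Big(1-\frac\Delta K\Big)\frac NK+\frac\Delta K=\frac NK+\frac{P\Delta}{K^2}.$$
This proves the bound $R(\Delta)+o(1)$. ∎

*Proof of Theorem 4(b).* For Costa's strategy, $h(U|\mathbf S)=\frac n2\log(2\pi eP)$. So for every real $c$, the utility is at least
$$\frac12\log\frac{nP}{\mathbb E\|U-c\mathbf Y\|^2}.$$
The input $\mathbf X$ has mean zero and is independent of $(\mathbf S,\mathbf J)$. Taking $c=\alpha=P/K$ gives
$$\tfrac1n\mathbb E\|U-\alpha\mathbf Y\|^2\le(1-\alpha)^2P+\alpha^2(N+\Delta),$$
which yields $R(\Delta)$.

If $\mathbf J$ is independent of $\mathbf S$, then
$$\tfrac1n\mathbb E\|U-c\mathbf Y\|^2\le(1-c)^2P+(\alpha-c)^2Q+c^2(N+\Delta).$$
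The minimum over $c$ is smaller than the value at $c=\alpha$ by $\alpha^2\Delta^2/(Q+K+\Delta)$. This gives the second bound. ∎

## VI. Conclusion

State knowledge at the encoder is as good as state knowledge at both ends when the jamming power is known. For rateless codes with shared randomness, facing a jammer of unknown power who can redistribute its energy over time, it always secures half of that rate. The constant $1/2$ cannot be improved: the excess over it is $(\pi^2/2+o(1))/\log^2\Gamma$ as the state variance and the range of jamming powers both grow. The equilibrium jammer's indifference to the state also depends on its power being known. With limited excess power, it does strictly more harm to Costa's strategy by cancelling part of the state. We have not determined the exact efficiency at finite $Q$ and $\Lambda_{\max}$.
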